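# The Communication Complexity of Tracking Least Squares in Federated Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression when $d$-dimensional examples arrive at $M$ agents and a central server must hold a $(1+\epsilon)$-optimal model after every arrival. We determine the communication complexity of this problem up to logarithmic factors, for all $M\ge2$, $d$ and $\epsilon\le1/2$. It is $\tilde\Theta(Md^2+Md^{3/2}/\sqrt\epsilon)$ bits for deterministic algorithms and $\tilde\Theta(Md^2+\sqrt M\,d^{3/2}/\sqrt\epsilon)$ bits for randomized ones. The algorithms use an event trigger that combines the growth of the design matrix with the growth of the loss. They save a factor of up to $\sqrt{Md}$ over existing techniques and remain correct on adaptively chosen data. The lower bounds hold even when the data are fixed in advance.

## 1 INTRODUCTION

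Least squares is among the most widely used estimators in machine learning. In federated applications its data arrive over time at many agents, while a server keeps the model in use. Refitting after each arrival is expensive, but a model that is never refitted becomes stale. This tension has been studied as the problem of monitoring a regression model over distributed streams (Bhaduri and Kargupta, 2008; Liu et al., 2012; Gabel et al., 2015). To our knowledge, its worst-case communication complexity has remained open.

For a single fit the answer is known to be $\tilde\Theta(Md+d^2)$ bits (Vempala et al., 2020; Ghadiri et al., 2024). For continuous tracking, the available worst-case method is to maintain a $(1\pm\sqrt\epsilon)$ spectral approximation of the second-moment matrix of the data. This leaves two gaps: 1) the method pays for an accurate $d\times d$ matrix although only one vector is wanted, and 2) the lower bound for a single fit does not reflect the cost of being correct at all times.

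We close both gaps. Our starting point is the hybrid event trigger that Wang et al. (2024) designed for pure exploration in federated linear bandits. There, an agent works with frozen statistics until its unreported data would increase either a determinant or a sample count by a small factor. Least squares has a similar pair of monotone quantities. The log-determinant of the design matrix grows by $\tilde O(d)$ in total, and the logarithm of the optimal loss grows by $\tilde O(1)$. We show that, apart from $\tilde O(d)$ exceptional periods, the optimal model moves only when both grow. A trigger on the geometric mean of their increments therefore fires rarely.

This gives a deterministic algorithm, Federated Least Squares Tracking (`FLST`), and a sampled variant (`SFLST`). We prove that each is optimal in its class up to logarithmic factors. In the table, the first three rows are what we obtain by adapting earlier techniques to this problem.

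| Method | Type | Bits |
|---|---|---|
| Determinant trigger (He et al., 2022; Wang et al., 2024) | deterministic | $\tilde O(Md^3/\sqrt\epsilon)$ |
| The same with rank-one uploads (Ghashami et al., 2014) | deterministic | $\tilde O(Md^2/\sqrt\epsilon)$ |
| Online row sampling (Cohen et al., 2016) | randomized | $\tilde O(Md^2+d^2/\epsilon)$ |
| Lower bound for a single fit | randomized | $\tilde\Omega(Md+d^2)$ |
| **Theorems 1 and 3** | deterministic | $\tilde\Theta(Md^2+Md^{3/2}/\sqrt\epsilon)$ |
| **Theorems 2 and 3** | randomized | $\tilde\Theta(Md^2+\sqrt M\,d^{3/2}/\sqrt\epsilon)$ |

## 2 RELATED WORK

**Distributed and dynamic regression.** Vempala et al. (2020) and Ghadiri et al. (2024) study the communication needed for one fit. The bound quoted above is for inputs of logarithmic bit length and polynomial condition number. Gabel et al. (2015) give local tests which certify that a previously fitted model is still close to the optimum, and they evaluate the savings empirically. Liu et al. (2012) track Bayesian linear regression on random streams using entrywise counters. Jiang et al. (2023) study the running time of maintaining a solution on one machine. None of these works determines the communication needed on worst-case streams.

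**Distributed monitoring.** Our model is that of Cormode et al. (2011). Huang et al. (2012) showed that randomization saves a factor $\sqrt M$ for counting. Xiong et al. (2023) and Cohen et al. (2025) obtained this saving on adaptive streams. The latter alternate exact synchronization with Bernoulli sampling, a pattern that we borrow. Covariance sketches are studied by Ghashami et al. (2014) and Yin et al. (2026) for streams, and by Huang et al. (2021) for static data. Their errors are additive and do not give a relative guarantee for regression.

**Event-triggered federated bandits.** Determinant triggers go back to Abbasi-Yadkori et al. (2011). Li and Wang (2022) and He et al. (2022) use them for asynchronous regret minimization, and Wang et al. (2024) pair them with a count trigger. These works assume a stochastic linear model and need the design matrix only up to a constant factor. We allow arbitrary labels and ask for accuracy $1+\epsilon$.

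## 3 PRELIMINARIES

We write $\|x\|_V=\sqrt{x^\top Vx}$, and $\preceq$ is the semidefinite order. Unmarked norms are Euclidean or spectral. Logarithms and entropies use base $e$. Throughout, $M\ge2$, $\epsilon\in(0,1/2]$, $\lambda\in(0,1]$ and

$$L=\log\frac{6MdT^2}{\epsilon\lambda\delta},$$

where $\delta$ is the failure probability. For deterministic algorithms the factor $\delta$ is omitted. A tilde hides powers of $L$.

### 3.1 Federated Least Squares

A stream has at most $T$ rounds. In round $t$, an arbitrary agent $m_t$ receives an example $(x_t,y_t)\in\mathbb R^d\times\mathbb R$ with $\|x_t\|\le1$ and $|y_t|\le1$. The loss is

$$F_t(\theta)=\lambda(1+\|\theta\|^2)+\sum_{i\le t}(y_i-x_i^\top\theta)^2 .$$

The first term is a ridge penalty together with a floor on the loss. Our costs depend on $\lambda$ only through $L$, so $\lambda$ may be polynomially small.

Let $V_t=\lambda I+\sum_{i\le t}x_ix_i^\top$ and $b_t=\sum_{i\le t}y_ix_i$. The minimizer is $\theta_t=V_t^{-1}b_t$. The minimum $F_t^*\in[\lambda,\lambda+T]$ is nondecreasing in $t$, and

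$$F_t(\theta)-F_t^*=\|\theta-\theta_t\|_{V_t}^2=\|b_t-V_t\theta\|^2_{V_t^{-1}}. \tag{1}$$

### 3.2 Learning Objective

The server holds a model $\hat\theta_t$ after round $t$. We require that, with probability at least $1-\delta$,

$$F_t(\hat\theta_t)\le(1+\epsilon)F_t^*\qquad\text{for all }t\ge0. \tag{2}$$

A deterministic algorithm must satisfy (2) on every stream.

### 3.3 Communication Model and Environment

**Communication model.** Each agent has a private link to the server, and no party has a clock. An agent may send a message when it receives an example or a message. The server, on receiving a message, may write to any agents. Messages are nonempty bit strings delivered in the order sent, and a round ends when none is pending.

The cost $\mathcal C$ is the expected total number of bits on the worst stream. As is standard in distributed monitoring, and unlike in Wang et al. (2024), the server may query inactive agents.

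**Environment.** An *oblivious* stream is fixed in advance. An *adaptive* stream may choose $(m_t,x_t,y_t)$ after seeing all earlier messages, states and coin tosses.

**Precision.** In our algorithms a transmitted *vector* consists of at most $d+1$ numbers of $O(L)$ bits each. We may assume that examples have this form. Indeed, $F_t$ is a quadratic form in $(\theta,-1)$ whose matrix dominates $\lambda I$. Rounding examples toward zero to $O(L)$ bits therefore changes every value of $F_t$ by a factor within $1\pm\epsilon/10$. It then suffices to run with $\epsilon/2$.

## 4 DETERMINISTIC ALGORITHM FOR FEDERATED LEAST SQUARES

An agent cannot compute how far the optimum has moved, because this depends on the data of the others. `FLST` lets each agent bound its own contribution to that movement.

**FLST algorithm.** All parties share a *reference matrix* $W$, an *anchor* model $\bar\theta$ and a loss level $\bar F$. Lines 3–6 of Algorithm 1 keep $W$ within a constant factor of $V_t$, using one-direction uploads in the manner of Ghashami et al. (2014). There are two subroutines.

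- $\mathrm{Split}(R,c)$ applies to a buffer $R\succeq0$ with $R\not\preceq cW$. It picks $v$ with $v^\top Rv>c\,v^\top Wv$ and sets $z_0=Rv/\sqrt{v^\top Rv}$. It subtracts $z_0z_0^\top$ from $R$ and returns $z_0$ rounded to $O(L)$ bits per entry.
- $\mathrm{Refit}$ starts from $\theta=0$ and runs $O(L)$ steps of $\theta\leftarrow\theta+\frac15W^{-1}(b_t-V_t\theta)$. In each step the server broadcasts $\theta$, and each agent returns the sum of $(y_i-x_i^\top\theta)x_i$ over its examples. The final iterate becomes $\bar\theta$. The server then collects the local losses at $\bar\theta$ and broadcasts $\bar F$, an upward rounding of $F_t(\bar\theta)$.

An *epoch* consists of the rounds after one refit, up to and including the next. The initialization counts as a refit at time $0$.

**Design of the communication event.** Let $W_t$ be the reference matrix after lines 3–6 of round $t$. The active agent computes the leverage, residual and *score* of its example:

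$$\ell_t=\|x_t\|^2_{W_t^{-1}},\qquad r_t=y_t-x_t^\top\bar\theta,\qquad s_t=\sqrt{\ell_t\cdot r_t^2/\bar F}. \tag{3}$$

Here $\ell_t$ stands in for the growth of the log-determinant, and $r_t^2/\bar F$ for the growth of the log-loss. The agent sends a one-bit *tick* for each $\beta/M$ units of score.

> **Algorithm 1: `FLST`**, with threshold $\beta$
>
> 1. Set $W=\frac\lambda2I$, $R_0=\dots=R_M=0$, $\bar\theta=0$, $\bar F=\lambda$ and $c_1=\dots=c_M=0$.
> 2. **For** $t=1,2,\dots$, with $m=m_t$, run lines 3–10.
> 3. Agent $m$ adds $x_tx_t^\top$ to $R_m$.
> 4. **While** $R_m\not\preceq W/M$, run lines 5–6.
> 5. **[Agent → Server]** Send $z=\mathrm{Split}(R_m,1/M)$. The server adds $zz^\top$ to $R_0$.
> 6. **While** $R_0\not\preceq W$: **[Server → All]** send $z=\mathrm{Split}(R_0,1)$. All parties add $zz^\top$ to $W$.
> 7. Agent $m$ adds $s_t$ to $c_m$.
> 8. **While** $c_m\ge\beta/M$, at most $M$ times: **[Agent → Server]** send a tick and subtract $\beta/M$ from $c_m$.
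> 9. **If** $W$ changed in this round or the server has at least $M$ ticks: run Refit, and reset the ticks and all counters.
> 10. The server outputs $\hat\theta_t=\bar\theta$.

**Low switching cost.** The output is frozen between refits. The number of refits thus bounds the number of times a new model is deployed.

**Theorem 1.** *With $\beta=\sqrt\epsilon/4$, `FLST` satisfies (2) on every stream. Its output changes $O\big((d+\sqrt{d/\epsilon})L\big)$ times, and*

$$\mathcal C=O\Big(\big(Md^2+Md^{3/2}/\sqrt\epsilon\big)L^3\Big).$$

**Proof sketch of Theorem 1.** The score accumulated in an epoch bounds the normalized distance from the anchor to the optimum, which gives accuracy. For the cost, all but $\tilde O(d)$ epochs have small total leverage. In such an epoch a refit can remove only part of the new squared residuals, so the optimal loss must grow. Cauchy–Schwarz over epochs then bounds their number by $\tilde O(d+\sqrt d/\beta)$. The full proof is in Appendix B.

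**Remark 1.** `FLST` keeps the design matrix only up to a factor $5$, whatever the value of $\epsilon$. Accuracy $\epsilon=1/d$ costs the same as constant accuracy, up to logarithms.

## 5 RANDOMIZED ALGORITHM FOR FEDERATED LEAST SQUARES

Each refit involves all $M$ agents. We now raise the threshold by a factor $\sqrt M$ and correct the resulting drift from a sample.

**SFLST algorithm.** The server keeps an estimate $\hat V$ of $V_t$. It also keeps an estimate $\hat g$ of $g_t=\sum r_ix_i$, where the sum runs over the current epoch up to round $t$. It outputs one Newton step from the anchor. Sampling relative to an anchor is familiar from variance reduction (Johnson and Zhang, 2013), and approximate Hessians from iterative sketching (Pilanci and Wainwright, 2016).

> **Algorithm 2: `SFLST`**, with threshold $\beta$ and sampling rate $k$
>
> Set $\hat V=\lambda I$ and $\hat g=0$. Run Algorithm 1 with the following changes, using fresh independent coins.
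>
> 1. After line 7, with probability $q_t=\min(1,k\ell_t)$, upload $x_t$. The server adds $x_tx_t^\top/q_t$ to $\hat V$.
> 2. Then, with probability $p_t=\min(1,ks_t/\beta)$, upload $(x_t,y_t)$. The server adds $r_tx_t/p_t$ to $\hat g$.
> 3. At every refit, reset $\hat g=0$.
> 4. Output $\hat\theta_t=\bar\theta+\hat V^{-1}\hat g$.

**Design of the sampling events.** The server can recompute both probabilities from the uploaded example. With $k=\tilde O(M)$, the samples cost about as much as the refits. Both estimates then contribute an error of order $\beta/\sqrt M$, which allows the larger threshold.

**Theorem 2.** *With $\beta=\sqrt{\epsilon M}/4$ and $k=49ML$, `SFLST` satisfies (2) with probability at least $1-\delta$ on every adaptive stream, and*

$$\mathcal C=O\Big(\big(Md^2+\sqrt M\,d^{3/2}/\sqrt\epsilon\big)L^3\Big).$$

The proof is in Appendix C.

**Remark 2.** At $\epsilon=1/(Md)$ the cost is still $\tilde O(Md^2)$, whereas row sampling costs $\tilde O(Md^3)$. For $\epsilon\le\min\{1/(Md),1/M^2\}$, the saving over the best earlier upper bound in the table is of order $\sqrt{Md}$.

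## 6 LOWER BOUNDS

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for $\delta\le1/3$, $T\ge40M^3d^{11}/\sqrt\epsilon$ and $d\ge C\log M$. Every algorithm that is correct on oblivious streams, even with shared randomness, has*

$$\mathcal C\ge c\big(Md^2+\sqrt M\,d^{3/2}/\sqrt\epsilon\big).$$

*Every deterministic algorithm has*

$$\mathcal C\ge c\big(Md^2+Md^{3/2}/\sqrt\epsilon\big).$$

*For $d<C\log M$, both bounds hold after division by $\log^2M$.*

**Proof sketch of Theorem 3.** For the terms involving $\epsilon$, the agents repeatedly receive random sign vectors. The movement of the optimum reveals their sum, and estimating the sum requires a constant fraction of the signs. This step is in the spirit of Woodruff and Zhang (2012).

For the term $Md^2$, good models are confined to a random subspace that loses one dimension in each phase. In every phase, each agent's new example must be checked for near-orthogonality to the direction that is about to be lost. Each check reveals $\Omega(d)$ information, and this information adds up over phases. The full proof is in Appendix D.

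**Remark 3.** A single fit costs $\tilde O(Md+d^2)$ bits. Continuous tracking is therefore harder by a factor $\tilde\Omega(\min\{M,d\})$, even at constant accuracy.

## 7 CONCLUSION

We determined the deterministic and randomized communication complexity of tracking least squares, up to logarithmic factors. A trigger that combines leverage with loss attains both bounds, and adaptive streams cost no more than oblivious ones at this level of precision. We have not determined the exact logarithmic factors. Other directions are losses beyond the square loss, and servers that cannot query inactive agents.

## A NOTATIONS

| Symbol | Meaning |
|---|---|
| $V_t,\ \theta_t,\ F_t^*$ | Design matrix, minimizer, optimal loss |
| $W_t,\ \bar\theta,\ \bar F$ | Reference matrix, anchor, loss level |
| $R_m,\ R_0$ | Buffers of agent $m$ and of the server |
| $\ell_t,\ r_t,\ s_t$ | Leverage, residual, score |
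| $g_t,\ S_t$ | Sums of $r_ix_i$ and of $s_i$ over the current epoch, up to round $t$ |
| $\beta,\ k$ | Trigger threshold, sampling rate |

Other symbols are local to the subsection that introduces them.

## B PROOF OF THEOREM 1

We use $\log\det(2V_T/\lambda)\le dL$ and $\log(F_T^*/\lambda)\le L$. Control bits, such as message types, add only a constant factor to the cost.

### B.1 Upper Bound on the Communication Cost

**Lemma 1 (Reference matrix).** *The matrices $W_t$ are nondecreasing and satisfy $W_t\preceq V_t\preceq5W_t$. Lines 3–6 send at most $12MdL$ vectors in total. Moreover, $\sum_t\ell_t\le5dL$.*

*Proof.* Monotonicity is clear. In a split, Cauchy–Schwarz gives $z_0z_0^\top\preceq R$, so the buffers stay positive semidefinite. It also gives

$$\|z_0\|^2_{W^{-1}}\ge\frac{(v^\top z_0)^2}{v^\top Wv}>c.$$

Since $W\succeq\frac\lambda2I$, a precision of $O(L)$ bits ensures that, whenever $\|z_0\|^2\le T+1$,

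$$\|z\|_{W^{-1}}^2\ge\frac c2,\qquad \|zz^\top-z_0z_0^\top\|\le\frac{\lambda}{26MdL}.$$

Let $\varrho$ be the sum of these rounding errors so far. As long as $\varrho\le\lambda/2$,

$$V_t-\lambda I\preceq W+\sum_{m=0}^MR_m\preceq V_t .$$

In particular $W\preceq V_t$, and the next split has $\|z_0\|^2\le T+1$. When the loops exit, $V_t\preceq\lambda I+3W\preceq5W$.

Each server split multiplies $\det W$ by at least $3/2$, so there are at most $3dL$ of them.

Let $U$ be $\lambda I$ plus the sum of $zz^\top$ over all uploads so far. Then $U\preceq\lambda I+R_0+W\preceq2V_t$, and just before an upload $U\preceq4W$. Each upload thus multiplies $\det U$ by at least $1+1/(8M)$, so there are at most $9MdL$ uploads.

Hence at most $12MdL$ splits occur while $\varrho\le\lambda/2$. One more split would still leave $\varrho\le\lambda/2$, so this condition never fails. Counting each broadcast $M$ times gives the bound on vectors.

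Finally,

$$\ell_t\le5\|x_t\|^2_{V_t^{-1}}=5\Big(1-\frac{\det V_{t-1}}{\det V_t}\Big)\le5\log\frac{\det V_t}{\det V_{t-1}},$$

and this telescopes. ∎

**Lemma 2 (Refit).** *A refit in round $t$ sends $O(ML)$ vectors and ensures*

$$\|\bar\theta-\theta_t\|_{V_t}\le\kappa:=\sqrt{\epsilon\lambda}/4,\qquad F_t^*\le\bar F\le2F_t^*.$$

*Proof.* The eigenvalues of $V_t^{1/2}W^{-1}V_t^{1/2}$ lie in $[1,5]$. An exact step therefore contracts the error in the $V_t$-norm by a factor $4/5$. The initial squared error is at most $F_t(0)\le T+1$.

With $O(L)$-bit messages, rounding adds at most $\kappa/10$ per step, and hence at most $\kappa/2$ to the final error. So $O(L)$ steps suffice. By (1), $F_t(\bar\theta)\le F_t^*+\lambda/32$, which leaves room to round $\bar F$ upward. ∎

Consider an epoch that starts after round $t_0$. For each of its rounds $t$,

$$b_t-V_t\bar\theta=\bar g+g_t,\qquad\|\bar g\|_{V_t^{-1}}\le\kappa,\qquad\|g_t\|_{V_t^{-1}}\le S_t\sqrt{\bar F}, \tag{4}$$

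where $\bar g=b_{t_0}-V_{t_0}\bar\theta$. The first bound follows from Lemma 2 and $V_{t_0}\preceq V_t$. The second follows from (3), the triangle inequality and $W_i\preceq V_t$ for $i\le t$.

**Lemma 3 (Number of epochs).** *If $\beta\ge\sqrt\epsilon/4$, at most $45dL+5\sqrt d\,L/\beta$ epochs are completed.*

*Proof.* For a completed epoch $(t_0,t_1]$, let $A$ be the sum of its leverages and let $D=\log(F_{t_1}^*/F_{t_0}^*)$. Summed over epochs, $\sum A\le5dL$ and $\sum D\le L$. Therefore:

- at most $3dL$ epochs end with a change of $W$;
- at most $40dL$ epochs have $A>1/8$;
- at most $2L$ epochs have $D>\log2$.

Consider any other completed epoch. It ends with at least $M$ ticks, so $S:=S_{t_1}\ge\beta$, and hence $\kappa\le S\sqrt{\bar F}$. By (1) and (4),

$$\sum_{t_0<t\le t_1}r_t^2=F_{t_1}(\bar\theta)-F_{t_0}(\bar\theta)\le F_{t_1}^*-F_{t_0}^*+4S^2\bar F .$$

By Cauchy–Schwarz and $A\le1/8$,

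$$S^2\bar F\le A\sum_{t_0<t\le t_1}r_t^2\le A\,(F_{t_1}^*-F_{t_0}^*)+\tfrac12S^2\bar F .$$

Since $\bar F\ge F_{t_0}^*$ and $D\le\log 2$, this yields $\beta^2\le S^2\le2A(e^D-1)\le4AD$. The number of such epochs is thus at most

$$\frac2\beta\sum\sqrt{AD}\le\frac2\beta\sqrt{5dL\cdot L}.\qquad∎$$

An epoch uses at most $2M$ ticks and one refit, and a vector has $O(dL)$ bits. By Lemmas 1–3, Algorithm 1 therefore sends

$$O\big((Md^2+Md^{3/2}/\beta)L^3\big)\ \text{bits}. \tag{5}$$

Setting $\beta=\sqrt\epsilon/4$ gives the cost and the switching bound of Theorem 1.

### B.2 Upper Bound on the Excess Loss

After a round with a refit, (2) follows from Lemma 2. After any other round, the server has fewer than $M$ ticks and every counter is below $\beta/M$. Hence

$$S_t<2\beta. \tag{6}$$

By (1), (4) and $\bar F\le2F_t^*$,

$$\|\hat\theta_t-\theta_t\|_{V_t}\le\kappa+\tfrac12\sqrt{\epsilon\bar F}\le\big(\tfrac14+\tfrac1{\sqrt2}\big)\sqrt{\epsilon F_t^*}\le\sqrt{\epsilon F_t^*}. \tag{7}$$

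By (1), this is (2). ∎

## C PROOF OF THEOREM 2

The reference matrices, anchors and epochs are determined by the stream. In particular, $W_t$, $p_t$, $q_t$ and whether round $t$ ends an epoch are all fixed before the coins of round $t$ are tossed. Put $\eta=\sqrt{L/k}=1/(7\sqrt M)$.

### C.1 Upper Bound on the Communication Cost

On every stream, $\sum_tq_t\le5kdL$ by Lemma 1. By (6), the $p_t$ sum to at most $2k+1$ in each epoch. With Lemma 3, the expected cost of the samples is within the bound (5). Setting $\beta=\sqrt{\epsilon M}/4$ gives the stated cost.

### C.2 Upper Bound on the Excess Loss

The matrix $\hat V$ is an online row sample (Cohen et al., 2016). Adaptive versions of row sampling are analyzed by Braverman et al. (2021) and Jiang et al. (2023). We give a direct proof at the sampling rate that we need.

**Lemma 4.** *With probability at least $1-4dT^2e^{-L}$, we have $-2\eta V_t\preceq\hat V_t-V_t\preceq2\eta V_t$ for all $t$.*

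*Proof.* Fix a sign and define

$$X_t=W_t^{-1/2}\Big(\pm k\eta(\hat V_t-V_t)-k\eta^2(V_t-\lambda I)\Big)W_t^{-1/2}.$$

Let $u=W_t^{-1/2}x_t$ and $B=W_t^{-1/2}W_{t-1}^{1/2}$, so that $\|u\|^2=\ell_t$ and $\|B\|\le1$. With $\xi$ the sampling indicator,

$$X_t=BX_{t-1}B^\top+Y-k\eta^2uu^\top,\qquad Y=\pm k\eta\,(\xi/q_t-1)\,uu^\top .$$

If $q_t\in\{0,1\}$, then $Y=0$. Otherwise $q_t=k\ell_t$. Conditionally on the past and on the new example, we then have $\mathbb EY=0$, $\|Y\|\le\eta\le1$ and $\mathbb EY^2\preceq k\eta^2uu^\top$.

Since $e^y\le1+y+y^2$ on $[-1,1]$, we get $\log\mathbb Ee^Y\preceq k\eta^2uu^\top$. Lemma 11(a) gives

$$\mathbb E\operatorname{tr}e^{X_t}\le\operatorname{tr}e^{BX_{t-1}B^\top}.$$

Let $X_+$ be the positive part of $X_{t-1}$. Then $BX_{t-1}B^\top\preceq BX_+B^\top$, and the latter has the same eigenvalues as $X_+^{1/2}B^\top BX_+^{1/2}\preceq X_+$. So

$$\operatorname{tr}e^{BX_{t-1}B^\top}\le\operatorname{tr}e^{X_+}\le\operatorname{tr}e^{X_{t-1}}+d.$$

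By induction, the unconditional expectation of $\operatorname{tr}e^{X_t}$ is at most $d(t+1)$. Markov's inequality and a union bound give $X_t\preceq LI$ for all $t$ and both signs, with the stated probability. Dividing by $k\eta$ gives $\pm(\hat V_t-V_t)\preceq\eta V_t+\eta W_t\preceq2\eta V_t$. ∎

**Lemma 5.** *With probability at least $1-2dTe^{-L}$, every round without a refit has $\|\hat g-g_t\|_{V_t^{-1}}\le3\eta\beta\sqrt{\bar F}$.*

*Proof.* Condition on a history after which an epoch starts. During the rounds of this epoch other than its refit round, $W$ is constant. Over those rounds $W^{-1/2}(\hat g-g_t)/\sqrt{\bar F}$ is a martingale.

An increment vanishes unless $0<p_t<1$. In that case its norm is at most $s_t/p_t=\beta/k$, and its conditional second moment is at most $s_t\beta/k$. By (6), these moments sum to at most $2\beta^2/k$.

By Lemma 11(b), the norm ever exceeds $3\eta\beta$ with probability at most

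$$(d+1)\exp\Big(-\frac{9k\eta^2}{2(2+\eta)}\Big)\le2de^{-L}.$$

Take a union bound over the $T$ starting times and use $W\preceq V_t$. ∎

Both lemmas hold with probability at least $1-\delta$. Rounds with a refit are covered by Lemma 2. In any other round, (4) gives

$$\hat\theta_t-\theta_t=\hat V^{-1}(\hat g-g_t)+(\hat V^{-1}-V_t^{-1})g_t-V_t^{-1}\bar g .$$

By Lemma 4, the matrix $V_t^{1/2}\hat V^{-1}V_t^{1/2}$ has norm at most $2$ and is within $4\eta$ of $I$. Using Lemma 5, (4) and (6),

$$\|\hat\theta_t-\theta_t\|_{V_t}\le(6\eta\beta+8\eta\beta)\sqrt{\bar F}+\kappa=\tfrac12\sqrt{\epsilon\bar F}+\kappa .$$

We conclude as in (7). ∎

## D PROOF OF THEOREM 3

Let $\delta_0>0$ be a sufficiently small absolute constant. In D.1 and D.2 we run a constant odd number of independent copies of the algorithm. *Success* means that more than half of the copies satisfy (2). With enough copies, success has probability at least $1-\delta_0$ on every fixed stream.

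Transcripts below include all copies, which multiplies their entropy by at most a constant. We write $\rho$ for all the coins.

### D.1 Lower Bound Depending on the Accuracy

Let $\alpha>0$ be a sufficiently small absolute constant. Put

$$N_0=\alpha^2\sqrt{Md/\epsilon}\quad\text{(randomized case)},\qquad N_0=\alpha^2M\sqrt{d/\epsilon}\quad\text{(deterministic case)}.$$

**Lemma 6.** *Suppose $N_0\ge Md$, and in the deterministic case also $Md\ge32$. Then $\mathcal C=\Omega(N_0d)$.*

*Proof.* **The stream.** Let $N$ be the largest multiple of $M$ not exceeding $N_0$. Then $N\ge Md$ and $N\ge N_0/2$.

Agent 1 first receives $(\sqrt{1-\lambda}\,e_i,0)$ for $i=1,\dots,d$, which makes the design matrix $I$. Then come $N/M$ blocks. In each block, agents $m=1,\dots,M$ in turn receive

$$(x,y)=\big(\alpha a_m/\sqrt N,\ 1/\sqrt N\big),$$

where $a_m\in\{\pm1\}^d$ is fresh and uniform.

During the blocks $V_t\succeq I$ and $F_t^*\le F_t(0)\le2$, so a correct output is within $\sqrt{2\epsilon}$ of $\theta_t$. Select an output that lies within $2\sqrt{2\epsilon}$ of more than half of the outputs, or any output if there is none. On success, the selected output is within $5\sqrt\epsilon$ of $\theta_t$.

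**The transcript.** Let $\Pi$ record which of the $N$ rounds contain a message. It also records all messages of the agents in those rounds, with a blank for each unanswered server message. Given $\rho$, this determines the server's behavior, and each event $\{\Pi=\pi\}$ is a product set over the agents' inputs.

A Bernoulli$(p)$ variable has entropy at most $2\sqrt p$. Hence

$$H(\Pi\mid\rho)=O\big(\sqrt{N\mathcal C}+\mathcal C\big).$$

We show that every block has

$$J:=I(a_1,\dots,a_M;\Pi\mid\rho,\text{earlier blocks})\ge Md/32 . \tag{8}$$

The chain rule then gives $H(\Pi\mid\rho)\ge Nd/32$, and so $\mathcal C=\Omega(Nd)$.

**The output reveals a sum.** Let $(V,\theta)$ and $(V',\theta')$ be the design matrix and minimizer before and after the block. Let $Z=\sum_ma_m$. Then

$$V'(\theta'-\theta)=\frac\alpha N\Big(Z-\alpha\sum_ma_ma_m^\top\theta\Big).$$

Call the past *good* if $\|V-I\|\le\alpha$ and $\|\theta\|^2\le1/M$. Lemma 11(c) gives $\mathbb E\|V-I\|=O(\alpha^2)$. Also $\mathbb E\|\theta\|^2\le\mathbb E\|V\theta\|^2\le\alpha^2d/N\le\alpha^2/M$. So the past is good with probability $1-O(\alpha)$.

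A good past implies $\|V'-I\|\le\alpha+\alpha^2Md/N\le2\alpha$ for every value of the block.

Let $\hat\theta$ be the selected output after the block, and set $\hat Z=\frac N\alpha(\hat\theta-\theta)$. This is a function of $\rho$, $\Pi$ and the past. With a good past and success,

$$\|\hat Z-Z\|\le\frac{5N\sqrt\epsilon}{\alpha}+2\alpha\|Z\|+\alpha\Big\|\sum_ma_ma_m^\top\theta\Big\|. \tag{9}$$

**Randomized case.** Given a good past, $\mathbb E\|Z\|^2=Md$ and

$$\mathbb E\Big\|\sum_ma_ma_m^\top\theta\Big\|^2=M(M+d-1)\|\theta\|^2\le Md.$$

The right side of (9) thus has mean at most $8\alpha\sqrt{Md}$. With $Q=\|\hat Z-Z\|^2$, Markov's inequality gives

$$\Pr(Q>Md/4)\le\delta_0+O(\alpha). \tag{10}$$

Suppose $J\le Md/8$. Conditionally on $\rho$, $\Pi$ and the past, the $a_m$ are independent, with some means $\mu_m$. Subadditivity of entropy and Pinsker's inequality give $\mathbb E\sum_m\|\mu_m\|^2\le2J$. So, with probability at least $1/2$, the conditional total variance $v=Md-\sum_m\|\mu_m\|^2$ is at least $Md/2$.

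Fix such a conditioning and put $Y_m=a_m-\mu_m$. Since $\|Y_m\|^2\le4d\le4v$,

$$\mathbb E\Big\|\sum_mY_m\Big\|^4\le3v^2+\sum_m\mathbb E\|Y_m\|^4\le7v^2 .$$

With $w=\|\hat Z-\sum_m\mu_m\|^2$, we have $\mathbb EQ=w+v\ge Md/2$ and $\mathbb EQ^2\le8(w^2+7v^2)\le56(\mathbb EQ)^2$. The Paley–Zygmund inequality gives $\Pr(Q>Md/4)\ge1/224$ under this conditioning.

The unconditional probability is therefore at least $1/448$. This contradicts (10) for small $\alpha$ and $\delta_0$, so (8) holds.

**Deterministic case.** Let $\mathcal G$ be the event that the past is good and $|a_m^\top\theta|\le2$ for all $m$. By Chebyshev's inequality and a union bound, $\Pr(\mathcal G)\ge\frac34(1-O(\alpha))\ge\frac12$. On $\mathcal G$, (9) gives $\|\hat Z-Z\|\le9\alpha M\sqrt d$.

Fix the past and $\Pi$. The compatible blocks in $\mathcal G$ form a product $A_1\times\dots\times A_M$, which we may assume is nonempty. For uniform $u\in\{\pm1\}^d$, let $a_m(u)$ be a nearest point of $A_m$, and let $D_m$ be its expected Hamming distance from $u$. Since $\hat Z$ is fixed,

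$$\sum_m(d-2D_m)=\mathbb E\Big\langle u,\sum_ma_m(u)-\hat Z\Big\rangle\le9\alpha Md .$$

So $\sum_mD_m\ge Md/4$ when $\alpha\le1/18$. The bounded differences inequality, applied to the distance from $u$ to $A_m$, gives $2^{-d}|A_m|\le e^{-2D_m^2/d}$. The product therefore has at most $2^{Md}e^{-Md/8}$ points.

Conditioning on the indicator of $\mathcal G$ changes entropy by at most $\log2$. Hence $J\ge Md/16-\log2\ge Md/32$. ∎

### D.2 Lower Bound at Constant Accuracy

**Lemma 7.** *If $d\ge C\log M$ for a sufficiently large constant $C$, then $\mathcal C=\Omega(Md^2)$.*

In this subsection, $o(1)$ tends to zero as $d\to\infty$, uniformly in the other parameters. The hypothesis lets us take $d$ larger than any absolute constant.

**The stream.** Let $n=\lfloor d/2\rfloor$, $\zeta=1/(Md^5)$ and $\sigma=\zeta/(Md)$. Draw a uniformly random orthonormal frame $v_1,\dots,v_n$ in $\mathbb R^d$. Let $E_j=\operatorname{span}(v_j,\dots,v_n)$, with orthogonal projector $P_j$. Every example below is delivered as a *batch* of $\zeta^{-2}$ consecutive copies.

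Agent 1 first receives $(e_1,1)$ and $((I-P_1)e_i,0)$ for $i=1,\dots,d$. Phase $j=1,\dots,n-1$ then has three steps.

1. Each agent $m\ge2$ receives $(w/\max\{1,\|w\|\},0)$ with $w=u_{m,j}+\zeta\xi_{m,j}$. Here $\xi_{m,j}$ is standard Gaussian in $\mathbb R^d$. The vector $u_{m,j}$ is standard Gaussian in $E_{j+1}^\perp$, conditioned on $|\langle u_{m,j},v_j\rangle|\le\sigma$. These vectors are independent given the frame.
2. We read the outputs. Let $\mathcal A_j$ be the event that more than half of them satisfy $|\langle v_j,\hat\theta\rangle|>\|\hat\theta\|/(2d)$.
3. Agent 1 receives $(v_j,0)$.

The stream has length at most $2M^3d^{11}$. Call the law of this experiment $\mu$.

Fix an agent $m\ge2$ and write $u_j=u_{m,j}$. Let $\nu_j$ be the law obtained by dropping the conditioning on this one vector. With $\mathcal S=\{|\langle u_j,v_j\rangle|\le\sigma\}$,

$$\mu=\nu_j(\,\cdot\mid\mathcal S),\qquad K:=1/\nu_j(\mathcal S)\le3/\sigma .$$

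**Lemma 8 (The output tests orthogonality).** *For every phase $j$,*

$$\mu(\mathcal A_j)\ge1-\delta_0-o(1),\qquad\nu_j\big(\mathcal A_j,\ |\langle u_j,v_j\rangle|>20/d\big)\le\delta_0+o(1).$$

*Proof.* Under either law, every $u_{m',i}$ is orthogonal to $v_n$. The model $\theta^\circ=v_n/\langle v_n,e_1\rangle$ fits all examples of agent 1 exactly.

Except with probability $o(1)$, we have $\|\theta^\circ\|\le d$ by Lemma 11(d), and $\sum_{m',i}\langle\xi_{m',i},v_n\rangle^2\le Md^2$ by Markov's inequality. The loss $F$ at the reading time then satisfies

$$\zeta^2F(\theta^\circ)\le\zeta^2(1+d^2+Md^4)\le d^{-6}.$$

So a correct output has $\zeta^2F(\hat\theta)\le4d^{-6}$. The example $(e_1,1)$ forces $\|\hat\theta\|\ge2/3$. The other examples of agent 1 contribute $\|(I-P_j)\hat\theta\|^2$ to $\zeta^2F(\hat\theta)$. With $\phi=\hat\theta/\|\hat\theta\|$ and $w=u_j+\zeta\xi_{m,j}$, we obtain

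$$\|(I-P_j)\phi\|\le3d^{-3},\qquad|\langle w,\phi\rangle|\le3d^{-3}\max\{1,\|w\|\}. \tag{11}$$

*Under $\nu_j$.* Except with probability $o(1)$, both $\|u_j\|$ and $\|\xi_{m,j}\|$ are at most $d$. Then (11) gives $|\langle u_j,\phi\rangle|\le7d^{-2}$. Since $P_ju_j=\langle u_j,v_j\rangle v_j$,

$$|\langle u_j,v_j\rangle\langle v_j,\phi\rangle|\le|\langle u_j,\phi\rangle|+\|u_j\|\,\|(I-P_j)\phi\|\le10d^{-2}.$$

On success and $\mathcal A_j$, some correct copy has $|\langle v_j,\phi\rangle|>1/(2d)$. This gives $|\langle u_j,v_j\rangle|\le20/d$.

*Under $\mu$.* By (11), a correct copy has $\|P_j\phi\|>1/2$. It thus suffices to show that, for each copy, the event $|\langle v_j,\hat\theta\rangle|<\|P_j\hat\theta\|/d$ has probability $o(1)$.

Replace every $u_{m',j}$ by its projection on $E_j^\perp$. Each moves by at most $\sigma$. Because of the added Gaussian noise, the joint law of the frame and the examples changes by at most $M\sigma/\zeta=1/d$ in total variation.

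After this replacement, the law of the examples up to the reading time depends on the frame only through $(v_1,\dots,v_{j-1},E_j)$. Given these and $\hat\theta$, the vector $v_j$ is uniform on the unit sphere of $E_j$. Lemma 11(d) bounds the probability by $O(d^{-1/2})$. ∎

**The transcript of one link.** From now on, include all the noise vectors $\xi$ in $\rho$. Let $\Pi$ list the following, in order:

- the messages on the link of agent $m$, marked by direction and by whether they are replies, with blanks for missing replies;
- the start and the end of each batch of agent $m$;
- the indicators of the events $\mathcal A_j$.

If $\mathcal C_m$ is the expected cost of this link under $\mu$, then $H(\Pi)=O(d+\mathcal C_m)$.

There are no clocks, so each side of the link can be simulated from $\Pi$, $\rho$ and its own inputs. Given $\rho$, each event $\{\Pi=\pi\}$ is therefore a product. One factor concerns $u=(u_1,\dots,u_{n-1})$. The other concerns the frame $v$ and the vectors of the other agents.

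Following the direct-sum conditioning of Barak et al. (2010), put $Y_j=(\rho,u_{<j},v_{>j})$. Under $\mu$, define

$$J_j=I(u_j;\Pi\mid Y_j,v_j)+I(v_j;\Pi\mid Y_j,u_j).$$

**Lemma 9 (Each test reveals information).** *For every phase $j$, $J_j\ge d/200$.*

*Proof.* Let $\mathcal H=\operatorname{span}(u_{<j},v_{>j})^\perp$. Almost surely it has dimension $D=d-n+1\ge d/2$, and it contains $v_j$.

**Structure under $\nu_j$.** Condition on $Y_j$. The law of $u_{\ge j}$ depends only on $v_{>j}$, so the inputs of the two sides are independent. The vector $u_j$ has the standard Gaussian law $\gamma$ on $E_{j+1}^\perp\supseteq\mathcal H$. By rotation invariance, $v_j$ has the uniform law $\omega$ on the unit sphere of $\mathcal H$.

By the product property, $u_j$ and $v_j$ remain independent given $(Y_j,\Pi)$. Let $f$ and $h$ be their conditional densities with respect to $\gamma$ and $\omega$.

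**Small information bounds the densities.** Suppose $J_j\le D/100$. Passing to $\mu$ means conditioning on $\mathcal S$. On $\mathcal S$, the conditional densities under $\mu$ are as follows.

- The density of $u_j$ is $K$ given $(Y_j,v_j)$. It is at least $f$ given $(Y_j,v_j,\Pi)$.
- The density of $v_j$ is $1/q$ given $(Y_j,u_j)$, where $q=\omega\{v:|\langle u_j,v\rangle|\le\sigma\}$. It is at least $h$ given $(Y_j,u_j,\Pi)$.

The information densities of the two terms of $J_j$ are thus at least $\log(f(u_j)/K)$ and $\log(q\,h(v_j))$. The negative part of an information density has mean at most $1$. Moreover,

$$\mathbb E_\mu[1/q]=K\,\mathbb E_{\nu_j}[\mathbf 1_{\mathcal S}/q]\le K\le3M^2d^6\le e^{D/4}.$$

If $f(u_j)>e^D$ or $h(v_j)>e^D$, then either $1/q>e^{D/2}$ or one of the two information densities exceeds $D/2$. By Markov's inequality, this has $\mu$-probability at most

$$e^{-D/4}+2(J_j+2)/D\le0.02+o(1).$$

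By Lemma 8, the event $\mathcal E=\mathcal A_j\cap\{f(u_j)\le e^D,\ h(v_j)\le e^D\}$ therefore has $\mu(\mathcal E)\ge3/4$.

Let $a=\nu_j(\mathcal E\mid Y_j,\Pi)$ and $\mathcal E'=\mathcal E\cap\{a>e^{-D}\}$. Since $\mu\le K\nu_j$, we have $\mu(\mathcal E')\ge3/4-Ke^{-D}\ge1/2$.

**Bounded densities force an error.** The event $\mathcal A_j$ is determined by $\Pi$. Under $\nu_j$, given $(Y_j,\Pi)$ and $\mathcal E'$, the vectors $u_j$ and $v_j$ are thus independent with densities at most $e^{2D}$. Lemma 10 gives, for all $s>0$,

$$\nu_j\big(\mathcal E',\ |\langle u_j,v_j\rangle|\le s\big)\le C_0\,s\,\nu_j(\mathcal E').$$

Taking $s=\sigma$ yields

$$\tfrac12\le\mu(\mathcal E')=K\nu_j(\mathcal E'\cap\mathcal S)\le3C_0\,\nu_j(\mathcal E').$$

Taking $s=20/d\le1/(2C_0)$ then yields

$$\nu_j\big(\mathcal A_j,\ |\langle u_j,v_j\rangle|>20/d\big)\ge\tfrac12\nu_j(\mathcal E')\ge\frac1{12C_0}.$$

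This contradicts Lemma 8 when $\delta_0\le1/(24C_0)$ and $d$ is large. ∎

*Proof of Lemma 7.* Given $(Y_j,v_j)$, the vector $u_j$ is independent of $v_{<j}$. Given $(Y_j,u_j)$, the vector $v_j$ is independent of $u_{>j}$. Conditioning on these independent variables cannot decrease the respective mutual informations. Hence

$$J_j\le I(u_j;\Pi\mid\rho,u_{<j},v)+I(v_j;\Pi\mid\rho,u,v_{>j}).$$

By the chain rule, $\sum_jJ_j\le2H(\Pi)$. Lemma 9 gives $H(\Pi)\ge(n-1)d/400$, and so $\mathcal C_m=\Omega(d^2)$. The law $\mu$ does not depend on $m$, so we may sum over the $M-1$ links. ∎

### D.3 Combining the Bounds

We first show that $\mathcal C\ge2M/3$ for every $d$. Suppose the stream consists of $40$ copies of $(e_1,1)$ at one agent. Correctness at time $0$ forces $\|\hat\theta_0\|^2\le1/2$. This model has final loss above $3$, while the optimum is at most $2$. So the agent sends a message with probability at least $2/3$.

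Now give such a batch to every agent in turn. For each agent, either its link was used before its batch, or it starts the batch exactly as in the one-agent stream. Each link is therefore used with probability at least $2/3$.

If $N_0\ge Md$, Lemma 6 gives $\Omega(N_0d)$, which dominates both terms of the claimed bound. If $N_0<Md$, the claimed bound is $O(Md^2)$. It then follows from Lemma 7 when $d\ge C\log M$. For smaller $d$, it follows from $\mathcal C\ge2M/3$ with a loss of $O(\log^2M)$.

Finally, in the deterministic case with $Md<32$, the number of agents is bounded, and the randomized bound implies the claim. ∎

## E AUXILIARY LEMMAS

The first lemma is related to the anti-concentration results used for gap Hamming distance (Chakrabarti and Regev, 2012; Sherstov, 2012). We need a bound that is linear at every scale.

**Lemma 10.** *Let $\mathcal H$ be a Euclidean space of dimension $D\ge8$, and let $u$ and $v$ be independent. Suppose $u$ has density at most $e^{2D}$ with respect to the standard Gaussian law on a space containing $\mathcal H$. Suppose $v$ has density at most $e^{2D}$ with respect to the uniform law on the unit sphere of $\mathcal H$. Then, with $C_0=2e^{20}$,*

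$$\Pr(|\langle u,v\rangle|\le s)\le C_0s\qquad\text{for all }s>0.$$

*Proof.* Fix a subspace of $\mathcal H$ of codimension $q\ge D/2$, and let $\Delta$ be the distance from $v$ to it. Put $r=\lfloor D/8\rfloor\ge D/16$. If $v$ were uniform, $\Delta^2$ times an independent $\chi_D^2$ variable would be $\chi^2_q$. So

$$\mathbb E_{\rm unif}\,\Delta^{-2r}=\prod_{i=1}^r\frac{D-2i}{q-2i}\le4^r .$$

For the actual law of $v$, Jensen's inequality gives $\mathbb E\,\Delta^{-1}\le(e^{2D}4^r)^{1/(2r)}\le2e^{16}$.

Take $l=\lceil D/2\rceil$ independent copies $v^1,\dots,v^l$ of $v$. Let $\Delta_i$ be the distance from $v^i$ to the span of its predecessors. For a standard Gaussian vector, the inner product with $v^i$, given the earlier inner products, is Gaussian with standard deviation $\Delta_i$. It lies in $[-s,s]$ with probability at most $s/\Delta_i$.

By Jensen's inequality over $u$ and the density bound on $u$,

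$$\Pr(|\langle u,v\rangle|\le s)^l\le\Pr\big(|\langle u,v^i\rangle|\le s\ \text{for all }i\big)\le e^{2D}\,\mathbb E\prod_{i=1}^l\frac s{\Delta_i}\le e^{2D}(2e^{16}s)^l .$$

Taking $l$-th roots finishes the proof. ∎

**Lemma 11 (Standard facts).**

(a) (Tropp, 2012, Corollary 3.3.) For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $Y$,

$$\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y).$$

(b) (Tropp, 2011, Corollary 1.3.) Let a martingale in $\mathbb R^d$ start at $0$, with increments of norm at most $R$ whose conditional second moments sum to at most $\sigma^2$. Its norm ever reaches $a$ with probability at most

$$(d+1)\exp\Big(-\frac{a^2/2}{\sigma^2+Ra/3}\Big).$$

(c) (Vershynin, 2018, Theorem 4.4.5.) An $N\times d$ matrix $S$ of independent uniform signs has $\mathbb E\|S\|^2=O(N+d)$.

(d) If $v$ is uniform on the unit sphere of a space of dimension at most $d$, and $e$ is a unit vector in that space, then $\Pr(|\langle v,e\rangle|\le s)=O(s\sqrt d)$.
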